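# Compressive Coded Aperture Keyed Exposure Imaging with Rigid Moving Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded aperture keyed exposure (CAKE) sensing recovers many video frames from one low-resolution snapshot, but its guarantees call for a new random mask in every frame. This paper asks whether one rigid mask, moved during the exposure, can do the same work. The answer depends on the speed $V$, in pixels per frame, at which rotation carries the rim of the mask. The Restricted Isometry Property (RIP) of order $s$ requires $V\gtrsim\sqrt s$, whatever the pattern and the motion. A spinning random mask attains it at that speed with a nearly linear number of detectors. One mask can therefore encode on the order of $\sqrt{n/s}$ frames of $n$ pixels, and no more. Below the threshold, for long exposures and sufficiently large detectors, the best restricted condition number is $\exp(\Theta((s/V^2)^{1/3}))$. We also give two ways around the speed limit. Optical flow constraints reduce the required speed to the order of the speed of the scene, and two stacked masks satisfy the RIP when one slides by a single pixel per frame.

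## I. Introduction

Compressed sensing (CS) makes it possible to recover a sparse video from far fewer measurements than it has voxels. The CAKE camera of Harmany, Marcia and Willett [1] does this with an aperture mask that takes $B$ patterns while a coarse sensor records one image. They prove the RIP of order $s$ when the patterns are independent and random and the sensor has on the order of $s^2\log(nB)$ pixels.

Independent patterns call for a programmable modulator that is finer than the sensor. As [1] points out, lithographic masks offer more resolution, but they can be changed only mechanically, on a wheel or a stage. For a mask in an image plane, Llull et al. [2] showed experimentally that sliding one mask is enough. In the aperture this fails outright. Convolution commutes with translation, so shifting the mask by a pixel cannot be told from shifting the scene, and two columns of the sensing matrix coincide.

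Rotation does not commute with translation. This raises the question studied here: *can one rigid mask replace the modulator, and how fast must it move?*

### A. Problem Formulation

Frames are images on $\mathbb G=(\mathbb Z/n_1\mathbb Z)^2$, with $n=n_1^2$ pixels. A video is $f=(f_1,\dots,f_B)\in\mathbb R^{nB}$, with $B\ge2$. Let $d_1$ divide $n_1$, and put $d=d_1^2$ and $m=n/d$. The operator $S$ keeps the $m$ pixels whose coordinates are multiples of $d_1$. As in [1], an exposure yields $y=Af^\star+w$, where $w$ is noise and

$$Af=S\sum_{t=1}^B h_t*f_t. \tag{1}$$

We take $n_1\ge3$ odd, so that the frequency grid $\Xi=\frac{2\pi}{n_1}\mathbb Z^2\cap(-\pi,\pi)^2$ is symmetric. All Fourier transforms use the kernel $e^{-i\xi\cdot x}$ without normalization.

A *plate* is a finite real signed measure $a$ on $\mathbb R^2$, supported in the disc of radius $r=n_1/4$. It describes the deviation of the transmittance from a uniform gray. Its total variation is $\|a\|$. In frame $t$ the plate is rotated by $\theta_t$ and translated by $v_t\in\mathbb R^2$, giving a measure $a_t$. The mask $h_t$ is the band-limited image of $a_t$ on the pixel grid:

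$$\hat h_t(\xi)=\sqrt d\,\hat a_t(\xi)=\sqrt d\,e^{-i\xi\cdot v_t}\,\hat a(R_{-\theta_t}\xi),\qquad \xi\in\Xi. \tag{2}$$

The motion has *rim speed at most $V$* if the angles $\theta_t$ lie in an interval of length $(B-1)V/r$. Translations are unrestricted.

A mechanical design has three goals:

- $A$ should be well conditioned on $s$-sparse videos.
- $m$ should be nearly proportional to $s$.
- The plate should move slowly.

*This paper determines when these goals are compatible.*

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\mathcal L=\log^2(2s)\log^2(nB)$.

### B. Contributions

The main contribution is a pair of matching bounds on the conditioning of a CAKE system built from one plate. The lower bound covers designed patterns and arbitrary rigid motions. The upper bound is attained by a random plate in uniform rotation. Together they locate the RIP threshold and give the rate at which stability is lost below it. We also prove the RIP for a two-plate design, and a recovery guarantee for flow-constrained reconstruction at speeds where the RIP is impossible.

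### C. Organization of the Paper

Section II reviews background. Section III treats one plate, Section IV two plates, and Section V reconstruction with optical flow. Section VI discusses hardware, and Section VII concludes. Proofs are in the Appendix.

## II. Background

### A. Imaging with Moving Masks

Rotating grids have long been used in X-ray astronomy [3], and a spinning annulus has recently supplied patterns for X-ray ghost video [4]. Stacked attenuating layers were proposed for lensless cameras in [5]. These systems can read the detector as the pattern changes, whereas CAKE sums all $B$ frames before readout. The theory of snapshot compressive imaging [6] concerns masks that multiply the scene. A fixed convolutional mask can encode time if the sensor has a rolling shutter [7]. We know of no earlier conditioning bounds for (1) with a rigidly moving mask.

### B. Compressed Sensing

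**Definition 1.** Let $\sigma_s^-$ and $\sigma_s^+$ be the minimum and maximum of $\|Af\|_2$ over $s$-sparse unit vectors. The *restricted condition number* is $\kappa_s=\sigma_s^+/\sigma_s^-$. The matrix $A$ is $\mathrm{RIP}(s,\delta)$ if $1-\delta\le(\sigma_s^-)^2\le(\sigma_s^+)^2\le1+\delta$.

Write $f^\star_{(s)}$ for a best $s$-term approximation of $f^\star$.

**Theorem 1 (Sparse Recovery [8]).** *Suppose $A$ is $\mathrm{RIP}(2s,0.4)$ and $\|w\|_2\le\eta$. Any minimizer $f^\sharp$ of $\|f\|_1$ subject to $\|Af-y\|_2\le\eta$ satisfies*

$$\|f^\sharp-f^\star\|_2\le C\big(\eta+\|f^\star-f^\star_{(s)}\|_1/\sqrt s\big).$$

Conversely, no decoder has worst-case error below $\eta/\sigma_{2s}^-$ on $s$-sparse videos.

## III. CAKE Sensing with One Plate

Each opening in a spinning plate is a pinhole with its own velocity $v$, where $|v|\le V$. Over a short time it integrates the video along parallel lines in space-time, so it sees the frequencies $(\xi,\tau)$ with $\tau=v\cdot\xi$. Together the pinholes see the cone $|\tau|\le V|\xi|$. The camera thus performs limited-angle tomography in space-time, and what it misses is wide, rapid flicker.

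This picture suggests that hiding in the missing cone up to a factor $e^{-K}$ takes $K$ frames and a disc of radius $KV$, or about $K^3V^2$ voxels. We therefore define

$$K=(s/V^2)^{1/3},\qquad E=\min(K,B)\,\log(e+K/B).$$

Then $E\asymp K$ when $K\le B$, and $E\ge\log(1+K)$ always.

Fix a smooth radial probability density supported in $|z|\le1/2$, and let $W$ be its convolution with itself. Put $W_U(z)=U^{-2}W(z/U)$. The *random plate* is

$$a=\frac12\sum_{z\in\frac12\mathbb Z^2}\varepsilon_z\sqrt{W_r(z)}\,\delta_z, \tag{3}$$

where the $\varepsilon_z$ are independent uniform signs. It is a binary pattern whose contrast fades toward the rim, and $\|a\|\le C\sqrt n$.

**Theorem 2 (Spinning Plate Sensing).** *Let $a$ be the random plate, $v_t=0$ and $\theta_t=2\pi t/T$, where $T\ge2B$ is an integer. Put $V=2\pi r/T$. For each $1\le s\le nB$, the following hold with probability at least $1-(nB)^{-2}$.*

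*(a) If $0<\delta<1$, $V^2\ge C\delta^{-1}s$ and $m\ge C\delta^{-2}s\mathcal L$, then $A$ is $\mathrm{RIP}(s,\delta)$.*

*(b) If $V\ge C$ and $m\ge Ce^{CE}s\mathcal L$, then $\sigma_s^-\ge ce^{-CE}$ and $\kappa_s\le Ce^{CE}$.*

No other pattern or motion does essentially better.

**Theorem 3 (Speed Limit).** *For every plate, every motion of rim speed at most $V$ with $V\ge1$, and every $s\ge1$,*

$$\sigma_s^-\le Ce^{-cE}\sigma_s^++Cn^{-10}\|a\|.$$

The last term matters only for plates whose mass exceeds their contrast on the pixel grid by a large power of $n$. The two theorems are proved in Appendices A–C. They have the following consequences.

**Corollary 1.**

*(a) Suppose $\|a\|\le n^9$ and $A$ is $\mathrm{RIP}(s,1/2)$. If the rim speed is at most $V$, where $V\ge1$, then $s\le CV^2$. In particular, $s\le C$ for pure translations, and $s\le C(1+n/B^2)$ for any rigid motion.*

*(b) If $sB^2\le cn$ and $m\ge Cs\mathcal L$, some spinning plate gives $\mathrm{RIP}(s,1/2)$.*

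*(c) Under the hypotheses of Theorem 2(b), consider all plates with $0<\|a\|\le n^9\sigma_s^+$ and all motions of rim speed at most $V$. Then*

$$ce^{cE}\le\inf\kappa_s\le Ce^{CE}.$$

*Proof.* In (a) we may assume $n$ is large, since $s\le m$. Theorem 3 gives $\log(1+K)\le E\le C$. Translations allow $V=1$, and every motion allows $V=\max(1,2\pi r/(B-1))$. For (b), take $T=2B$ in Theorem 2(a). For (c), the hypothesis on $m$ gives $1/n\le e^{-cE}$, so the last term in Theorem 3 is absorbed. The random plate is admissible because it has $\sigma_s^+\ge1/2$ by Lemma 2 below. ∎

The closest RIP results are those of Krahmer, Mendelson and Rauhut [9] for shifts and time-frequency shifts of one random vector, and their extension to finite group orbits by Gilles and Führ [10]. Our concentration step uses the method of [9] and has the same logarithms, which we do not try to optimize. For the matrices in [9] the expected Gram matrix is the identity. Here it can be nearly singular, and the main work is to find how nearly singular it is on sparse vectors.

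Missing cones are familiar from tomography [11] and motion-invariant photography [12]. Related uncertainty principles include Turán's inequality [13], Jaming's multidimensional form of Nazarov's inequality [14], and the super-resolution bounds of [15], [16]. The exponent $1/3$ comes from alternating a temporal and a spatial inequality of this kind over a sequence of scales.

## IV. Two-Plate Masks

A slowly moving plate changes its coarse features slowly. The product of two fine patterns is different, because a one-pixel slip changes their moiré pattern at every scale. Let $\varepsilon,\varepsilon'$ be independent arrays of independent uniform signs on $\mathbb G$. In place of (2), take

$$h_t(x)=m^{-1/2}\,\varepsilon(x)\,\varepsilon'(x-v_t).$$

**Theorem 4 (Two-Plate Sensing).** *Let $v_1,\dots,v_B\in\mathbb G$ be distinct and $0<\delta<1$. If $m\ge C\delta^{-2}s\mathcal L$, then $A$ is $\mathrm{RIP}(s,\delta)$ with probability at least $1-2(nB)^{-2}$.*

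The proof is in Appendix D. A path that moves one pixel per frame accommodates any $B\le n$. Thus two fixed patterns can replace the $B$ independent patterns of [1], with $s\mathcal L$ detectors in place of $s^2\log(nB)$.

## V. Video Reconstruction using Optical Flow

The videos that defeat one plate are those in which light appears or disappears over a wide region. The flow constraints used in [1], following [17], can exclude them.

A *flow of speed $u$* is a sequence of nonnegative $n\times n$ matrices $P_1,\dots,P_{B-1}$ whose columns sum to one, with $P_t(x',x)=0$ whenever $x$ and $x'$ are more than $u$ apart on the torus. Such a flow conserves light, but it need not be smooth or invertible. Put $\mathcal Df=(f_{t+1}-P_tf_t)_{t<B}$, and consider

$$f^\sharp\in\arg\min\big\{\|f\|_1:\ \|Af-y\|_2\le\eta_1,\ \|\mathcal Df\|_2\le\eta_2\big\}. \tag{4}$$

**Theorem 5 (Recovery with Optical Flow).** *For the spinning plate of Theorem 2, suppose $u\ge1$, $V\ge Cu$ and $m\ge Cs\log^4(nB)$. With probability at least $1-(nB)^{-2}$, simultaneously for all flows of speed $u$ and all $f^\star$ feasible in (4),*

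$$\|f^\sharp-f^\star\|_2\le C\Big(\eta_1+B\eta_2+\|f^\star-f^\star_{(s)}\|_1/\sqrt s\Big).$$

The proof is in Appendix E. The required speed no longer depends on $s$: the rim only has to outrun the scene by a constant factor. Since the guarantee is uniform over flows, the flow may be estimated from the same data. Remark 1 shows that $V\gtrsim u$ is needed even for two frames.

## VI. Hardware and Practical Considerations

**Nonnegativity:** Adding a uniform gray makes the masks nonnegative and adds a multiple of the total flux to every measurement, as in [1]. Two patterned polarizers transmit a fraction $(1+\varepsilon\varepsilon')/4$ of unpolarized light, which realizes Section IV up to such an offset.

**Motion within a frame:** Model (1) holds the mask still during each frame, so the plate must be stepped or strobed. We do not analyze the smear caused by continuous motion.

**Wheels and tapes:** Theorem 3 concerns a plate that stays wholly in the light path. A large wheel that brings new material into the aperture escapes it, at the cost of more patterned area.

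## VII. Conclusions

One rigid plate gives CAKE sensing the RIP precisely when its rim speed is at least of order $\sqrt s$. Below that speed the optimal restricted condition number is $e^{\Theta(E)}$. A flow constraint or a second plate removes the limit.

The matching upper bound below the threshold is proved only for $m\ge Ce^{CE}s\mathcal L$, and it does not come with an efficient decoder. Whether the factor $e^{CE}$ can be removed from this condition is open. So is the extension of Theorem 5 from pixel sparsity to wavelet sparsity.

## Appendix

### A. Proof of the RIP for a Spinning Plate

We use [9, Theorem 3.1] in the following form. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $F$ and operator norms at most $\mu$. Let $\gamma\ge\int_0^\mu\sqrt{\log\mathcal N(\rho)}\,d\rho$, where $\mathcal N(\rho)$ is its covering number in operator norm. For a vector $\varepsilon$ of independent signs and $\tau>0$,

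$$\sup_{M\in\mathcal A}\big|\|M\varepsilon\|_2^2-\|M\|_F^2\big|\le C(\gamma^2+\gamma F+\mu F)+\tau \tag{5}$$

except with probability $2\exp\big(-c\min\{\tau^2/(\mu^2(\gamma+F)^2),\ \tau/\mu^2\}\big)$.

**Lemma 1.** *Let $N\ge3$, and let $M_1,\dots,M_N$ be real matrices of a common size, with at most $N^2$ rows and columns and with norms at most $\mu$. Put $M_f=\sum_if_iM_i$. For $1\le q\le N$, with probability at least $1-N^{-2}$, every $q$-sparse $f$ satisfies*

$$\big|\|M_f\varepsilon\|_2-\|M_f\|_F\big|\le C\mu\log(2q)\log(N)\,\|f\|_1.$$

*Proof.* Let $\mathcal A=\{M_f: f\text{ is $q$-sparse},\ \|f\|_1\le1\}$ and $\Delta=\mu\log(2q)\log N$. We estimate covering numbers by Maurey's method, as in [9].

Each element of $\mathcal A$ is the mean of a random matrix with values in $\{0,\pm M_i\}$. By symmetrization and the matrix Khintchine inequality [18, Theorem 4.1.1], an average of $k$ independent copies has expected distance at most $C\mu\sqrt{\log N/k}$ from that mean. There are at most $(2N+1)^k$ such averages. Combining this with the volumetric bound gives, for $\rho\le\mu$,

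$$\log\mathcal N(\rho)\le\min\big\{C(\mu/\rho)^2\log^2N,\ q\log(CN\mu/\rho)\big\}.$$

Splitting the integral at $\mu/\sqrt q$ shows that $\gamma=C\Delta$ is admissible for every subset of $\mathcal A$.

For $0\le j\le N$, apply (5) to $\{M\in\mathcal A:\|M\|_F\le2^j\Delta\}$ with $\tau=C2^j\Delta^2$. These sets exhaust $\mathcal A$. With probability at least $1-N^{-2}$, the deviation of the squares on the $j$th set is at most $C2^j\Delta^2$ for every $j$. Given $M\in\mathcal A$, take the least $j$ whose set contains it. If $j=0$, use $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$. Otherwise divide by $\|M\|_F>2^{j-1}\Delta$. Homogeneity finishes the proof. ∎

Write $\hat W(\xi)=\Phi(|\xi|)$. Then $\Phi\ge0$, $\Phi(0)=1$, and $\Phi$ decays faster than any power. Put $\theta=2\pi/T$, and for $\varphi\in\mathbb C^B$ define

$$\Gamma_\xi(l)=\Phi\big(2r|\xi|\,|\sin(\theta l/2)|\big),\qquad Q_\xi(\varphi)=\sum_{t,t'}\Gamma_\xi(t-t')\varphi_t\overline{\varphi_{t'}}.$$

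This form is nonnegative, since it equals $\int W_r(z)\big|\sum_t\varphi_te^{-i\xi\cdot R_{t\theta}z}\big|^2dz$. Finally, let

$$Q(f)=\frac1n\sum_{\xi\in\Xi}Q_\xi\big(\hat f_1(\xi),\dots,\hat f_B(\xi)\big).$$

**Lemma 2.** *For the spinning plate and $1\le q\le nB$, with probability at least $1-(nB)^{-2}$, every $q$-sparse $f$ satisfies*

$$\big|\|Af\|_2-\sqrt{Q(f)}\big|\le C\log(2q)\log(nB)\,\|f\|_1/\sqrt m.$$

*Proof.* Column $(x,t)$ of $A$ has the form $M_{x,t}\varepsilon$. For any real vector $\varepsilon$,

$$\|M_{x,t}\varepsilon\|_2^2\le\|h_t\|_2^2=\frac d{4n}\sum_{\xi\in\Xi}\Big|\sum_z\varepsilon_z\sqrt{W_r(z)}\,e^{-i\xi\cdot R_{t\theta}z}\Big|^2 .$$

Majorize the indicator of $\Xi$ by $Ce^{-|\xi|^2/2}$ on $\frac{2\pi}{n_1}\mathbb Z^2$. Poisson summation over this lattice gives

$$\frac1n\sum_\xi e^{-|\xi|^2/2}e^{i\xi\cdot x}=\frac1{2\pi}\sum_{k\in\mathbb Z^2}e^{-|x+n_1k|^2/2}.$$

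The points $R_{t\theta}z+n_1k$ with $|z|\le r$ are $\frac12$-separated. Schur's test therefore gives $\|M_{x,t}\|^2\le Cd\|W_r\|_\infty\le C/m$. By Lemma 1, it remains to prove

$$\big|\mathbb E\|Af\|_2^2-Q(f)\big|\le C\|f\|_1^2/m. \tag{6}$$

Let $\Lambda=\frac{2\pi}{d_1}\mathbb Z^2$. For any plate, summing over the detector lattice gives

$$\|Af\|_2^2=\frac1n\sum_{\substack{\xi,\xi'\in\Xi\\ \xi'-\xi\in\Lambda}}\ \sum_{t,t'}\hat a_t(\xi)\overline{\hat a_{t'}(\xi')}\,\hat f_t(\xi)\overline{\hat f_{t'}(\xi')}. \tag{7}$$

For the random plate, Poisson summation gives $\mathbb E\,\hat a(\zeta)\overline{\hat a(\zeta')}=\sum_{k\in\mathbb Z^2}\Phi(r|\zeta-\zeta'+4\pi k|)$. In (7) we have $|\zeta-\zeta'|\le2\sqrt2\pi$, so the terms $k\ne0$ sum to $O(1/n)$. There are $nd$ pairs $(\xi,\xi')$, and $|\hat f_t|\le\|f_t\|_1$, so these terms contribute $O(\|f\|_1^2/m)$. The terms with $k=0$ and $\xi=\xi'$ give $Q(f)$.

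For the remaining terms, fix $t,t'$ and put $J=R_{(t'-t)\theta}-I$. This matrix is $\lambda$ times a rotation, where $\lambda=2|\sin((t'-t)\theta/2)|$. It suffices to show that

$$\frac1n\sum_{\omega\in\Lambda\setminus\{0\}}\sum_{\xi\in\Xi}\Phi(r|J\xi-\omega|)\le C/m.$$

If $|\omega|>10\lambda$, then $|J\xi-\omega|\ge|\omega|/2$. These terms total at most $C\sum_{\omega\ne0}(r|\omega|)^{-4}\le C/m^2$. At most $C\lambda^2d$ nonzero $\omega$ remain. When $\lambda>0$, the points $rJ\xi$ lie on a square lattice of spacing $\pi\lambda/2\le\pi$, so

$$\sum_{\xi\in\Xi}\Phi(r|J\xi-\omega|)\le C/\lambda^2\qquad\text{for every }\omega\in\mathbb R^2. \tag{8}$$

The remaining $\omega$ thus contribute at most $Cd/n=C/m$. This proves (6). ∎

*Proof of Theorem 2(a).* The terms $t=t'$ in $Q(f)$ sum to $\|f\|_2^2$. For $t\ne t'$ we have $\lambda\ge2\theta/\pi$, because $T\ge2B$. Applying (8) with $\omega=0$ gives

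$$\big|Q(f)-\|f\|_2^2\big|\le C\|f\|_1^2/V^2. \tag{9}$$

Lemma 2 with $q=s$ now shows that $|\|Af\|_2-1|\le Cs/V^2+C\sqrt{s\mathcal L/m}\le\delta/3$ for every $s$-sparse unit vector. ∎

### B. Conditioning below the Threshold

Let $\Pi_U$ be the projection onto spatial frequencies $|\xi|>1/U$. It acts on videos frame by frame. The next lemma is a discrete relative of the inequality in [14]. Its one-dimensional step follows Kovrijkine's approach to the Logvinenko–Sereda theorem [19].

**Lemma 3 (Space).** *Let $U\ge1000$ and $n_1\ge16000$. If a real image $g$ has at most $k\le n/256$ nonzero pixels, then*

$$\|g\|_2\le e^{C(1+\sqrt k/U)}\,\|\Pi_Ug\|_2.$$

*Proof.* We first show that a real $g$ on $\mathbb Z/n_1\mathbb Z$ with at most $k\le n_1/16$ nonzero entries satisfies

$$\|g\|_2\le e^{C(1+k/U)}\|\Pi_Ug\|_2. \tag{10}$$

Replace $k$ by $\max(\lfloor k\rfloor,1000)$, and then $U$ by $\min(U,k)$. We may thus assume $1000\le U\le k$. Write $g=G+g^+$ with $g^+=\Pi_Ug$, and regard $G$ as a trigonometric polynomial on $\mathbb R/n_1\mathbb Z$. Parseval's identity gives $\int G^2=\|G\|_2^2$ and $\int|G^{(j)}|^2\le U^{-2j}\int G^2$.

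Put $q=\lceil1000k/U\rceil\le k$ and $\ell=\lceil k/q\rceil$, so that $k\le q\ell\le2k$. Divide the circle into arcs $I$ with integer endpoints and lengths between $8q\ell$ and $16q\ell$. Each arc contains $4q$ consecutive blocks of $2\ell$ integers. At most $q$ blocks contain more than $\ell$ points of the support of $g$. Choose $q$ pairwise nonadjacent blocks among the others.

Off the support we have $G=-g^+$. Each chosen block therefore contains a node at which $G^2\le\|g^+\|_{\ell_2(I)}^2/\ell$. The nodes are $\ell$-separated, so on $I$ the absolute values of their Lagrange polynomials sum to at most

$$\sum_{i=1}^q\frac{(16q)^{q-1}}{(i-1)!\,(q-i)!}\le(32e)^q.$$

Interpolation with remainder gives

$$\max_I|G|\le(32e)^q\ell^{-1/2}\|g^+\|_{\ell_2(I)}+(32ek/q)^q\max_I|G^{(q)}|.$$

Square, multiply by $|I|$, and sum over the arcs. Using $|I|\max_IF^2\le2\int_IF^2+2|I|^2\int_I(F')^2$ with $F=G^{(q)}$, we obtain

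$$\int G^2\le C^q\|g^+\|_2^2+4\Big(\frac{32ek}{qU}\Big)^{2q}\Big(1+\Big(\frac{32k}{U}\Big)^2\Big)\int G^2.$$

The last coefficient is at most $4\cdot10^{-2q}(1+q^2)\le1/2$. This proves (10).

Now let $g$ be an image. Write $g=g'+g''$, where $g''$ consists of the rows with at most $\sqrt k$ nonzero entries. Put $D=e^{C(1+\sqrt k/U)}$. Projecting onto $|\xi_1|>1/U$, or onto $|\xi_2|>1/U$, gives a norm no larger than applying $\Pi_U$. Hence (10), applied to rows, gives $\|g''\|_2\le D\|\Pi_Ug\|_2$. The image $g'$ has at most $\sqrt k$ nonzero rows. Applying (10) to its columns gives $\|g'\|_2\le D(\|\Pi_Ug\|_2+\|g''\|_2)$. ∎

For time we use Turán's first main theorem [13]. If $|z_1|=\dots=|z_b|=1$, $p(\nu)=\sum_j\alpha_jz_j^\nu$, and $M\ge0$ is an integer, then

$$|p(0)|\le\big(2e(1+M/b)\big)^b\max_{M<\nu\le M+b}|p(\nu)|. \tag{11}$$

**Lemma 4 (Time).** *There is an absolute constant $c_0>0$ with the following properties.*

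*(a) If $|\xi|\ge2\pi/(c_0V)$, then $\|\varphi\|_2^2\le CQ_\xi(\varphi)$ for all $\varphi\in\mathbb C^B$.*

*(b) If $\varphi=\varphi'+\varphi''$, where $\varphi'$ is $b$-sparse and $1\le b\le c_0r|\xi|$, then*

$$\|\varphi'\|_2\le\Big(C+\frac C{V|\xi|}\Big)^{2b}\Big(\sqrt{Q_\xi(\varphi)}+\|\varphi''\|_2\Big).$$

*Proof.* Put $\rho=r|\xi|$. By Graf's addition formula, the Fourier coefficients of $\alpha\mapsto\Phi(2\rho|\sin(\alpha/2)|)$ are $\beta_k=\int W(z)J_k(\rho|z|)^2dz\ge0$, where $J_k$ is the Bessel function. Thus

$$Q_\xi(\varphi)=\sum_{k\in\mathbb Z}\beta_k|\tilde\varphi(k)|^2,\qquad\tilde\varphi(k)=\sum_t\varphi_te^{ik\theta t}.$$

Since $\Phi\ge0$ and $\Phi\ge1/2$ near zero, $\beta_0\ge c/(1+\rho)$. The decay of $\Phi$ and the bound $1-\cos k\alpha\le k^2\alpha^2/2$ give $\beta_0-\beta_k\le Ck^2/(1+\rho)^3$. Hence $\beta_k\ge c/(1+\rho)$ on $I=\{k:|k|\le c_0\rho\}$, for a suitable $c_0$. Let $H=|I|\ge\max(1,c_0\rho)$, and define a seminorm by

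$$|\varphi|_I^2=\frac1H\sum_{k\in I}|\tilde\varphi(k)|^2\le CQ_\xi(\varphi).$$

Note that $T/H\le2\pi/(c_0V|\xi|)$. The function $\tilde\varphi$ has period $T$, so Parseval's identity gives $|\varphi|_I^2\le(1+T/H)\|\varphi\|_2^2$. If $H\ge T$, it also gives $\|\varphi\|_2^2\le2|\varphi|_I^2$. This proves (a), and it proves (b) when $H\ge T$.

Suppose $b\le H<T$. Put $q=\lfloor H/b\rfloor\ge H/(2b)$, and let $I'$ consist of the first $qb$ elements of $I$. For each of the $T$ integers $k$ immediately preceding $I$, the progression $k+q\nu$ meets $I'$ at $\nu=M+1,\dots,M+b$, with $0\le M\le T/q$. By (11),

$$|\tilde\varphi'(k)|^2\le(CT/H)^{2b}\sum_{k'\in I',\ k'\equiv k\ (\mathrm{mod}\ q)}|\tilde\varphi'(k')|^2.$$

Sum over $k$. Each residue occurs at most $2T/q$ times, so $\|\varphi'\|_2^2\le4b(CT/H)^{2b}|\varphi'|_I^2$. The inequality $|\varphi'|_I\le|\varphi|_I+|\varphi''|_I$ completes the proof. ∎

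**Proposition 1 (Missing-Cone Uncertainty Principle).** *If $V\ge C$ and $1\le s\le cn$, every $s$-sparse video satisfies $\|f\|_2\le Ce^{CE}\sqrt{Q(f)}$.*

*Proof.* Put $\eta=\sqrt{Q(f)}$, and rank the frames by decreasing number of nonzero pixels. Let $X_b$ be the norm of $f$ outside the first $b$ frames in this ranking. Each frame outside them has at most $s/(b+1)$ nonzero pixels. We must bound $X_0=\|f\|_2$.

Start with $b_0=\min(B,\lfloor K\rfloor)$. If $b_0=B$, then $X_{b_0}=0$. Otherwise $K<B$, and each remaining frame has at most $s/K=K^2V^2$ nonzero pixels. Take $U=c_0V/(2\pi)$. Lemma 4(a) gives $\|\Pi_Uf\|_2\le C\eta$, and Lemma 3 then gives $X_{b_0}\le e^{C(1+K)}\eta$. In both cases,

$$X_{b_0}\le Ce^{CE}\eta. \tag{12}$$

Next let $1\le b\le b_0$, and put $U=\sqrt{s/b^3}=V(K/b)^{3/2}\ge V$. For $|\xi|>1/U$ we have $c_0r|\xi|\ge b$, because $s\le cn$. Let $f'$ be the part of $f$ in the first $b$ frames. Applying Lemma 4(b) at each such frequency and summing squares gives

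$$\|\Pi_Uf'\|_2\le(CU/V)^{2b}(\eta+X_b).$$

A frame ranked after $\lfloor b/2\rfloor$ has at most $2s/b=2b^2U^2$ nonzero pixels. By Lemma 3, it satisfies $\|f_t\|_2\le e^{Cb}\|\Pi_Uf_t\|_2$. Therefore

$$\eta+X_{\lfloor b/2\rfloor}\le(CK/b)^{3b}(\eta+X_b).$$

If $b_0\ge1$, iterate from $b_0$ down to $0$. For $C\ge e$, the function $x\log(CK/x)$ increases on $(0,K]$. The logarithm of the accumulated factor is thus at most

$$3\sum_{j\ge0}2^{-j}b_0\log(C2^jK/b_0)\le Cb_0\log(CK/b_0)\le CE.$$

Together with (12), this proves the proposition. ∎

*Proof of Theorem 2(b).* The hypothesis on $m$ implies $s\le cn$. Lemma 2 and Proposition 1 give $\sigma_s^-\ge ce^{-CE}-C\sqrt{s\mathcal L/m}$. The same hypothesis makes the second term at most half the first. By (9), $\sigma_s^+\le1+\sqrt{1+CK^3}\le Ce^{CE}$. ∎

### C. Proof of the Speed Limit

*Proof of Theorem 3.* If $s>m$, then $\sigma_s^-=0$. Assume from now on that $s\le m\le n$.

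*Step 1: Removing the subsampling.* Average (7) over all simultaneous cyclic shifts of the frames. The terms $\xi\ne\xi'$ vanish, leaving

$$\|f\|_a^2:=\frac1n\sum_{\xi\in\Xi}\Big|\sum_t\hat a_t(\xi)\hat f_t(\xi)\Big|^2.$$

Hence $\sigma_s^-\|f\|_2\le\|f\|_a\le\sigma_s^+\|f\|_2$ for $s$-sparse $f$. Splitting an arbitrary $f$ into single entries, or into groups of $s$ entries of decreasing magnitude, gives

$$\|f\|_a\le\sigma_s^+\min\big\{\|f\|_1,\ \|f\|_2+\|f\|_1/\sqrt s\big\}. \tag{13}$$

Fix a real radial Schwartz function $\chi$ with $\hat\chi=1$ on $|\xi|\le1$ and $\hat\chi=0$ on $|\xi|\ge2$. For a finite measure $\mu$, let $[\mu]$ be the image with transform $\hat\chi\hat\mu$ on $\Xi$. It consists of the integer samples of the $n_1$-periodization of $\chi*\mu$. Its $\ell_2$ norm is the $L^2$ norm of that periodization over one period. If $\mu$ is supported in $|x|\le3n_1/8$, the decay of $\chi$ therefore gives

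$$\big|\|[\mu]\|_2-\|\chi*\mu\|_{L^2}\big|\le Cn^{-12}\|\mu\|. \tag{14}$$

*Step 2: A flickering disc.* Let $c_1>0$ be a small constant, chosen last. The theorem is trivial when $K<1/c_1$. Otherwise put

$$b=\min(B-1,\lfloor c_1K\rfloor),\qquad U=\tfrac1{100}\sqrt{s/b^3}.$$

Then $U/V=(K/b)^{3/2}/100$. By the choice of $c_1$, we can make $U/V$, and hence $U$, exceed any absolute constant.

After sorting the angles, we find $b+1$ frames whose angles lie in an interval $[\theta_*,\theta_*+2bV/r]$. Choose a real unit vector $\varphi$ supported on these frames such that

$$\sum_t\varphi_t(\theta_t-\theta_*)^j=0,\qquad0\le j<b. \tag{15}$$

Let $\psi=W_U^{*(b+1)}$, a radial probability density supported in $|x|\le2bU\le n_1/50$. Define

$$f_t(x)=\varphi_t\sum_{k\in\mathbb Z^2}\psi(x+v_t+n_1k),\qquad \tilde f_t=\varphi_t[\psi(\cdot+v_t)].$$

Each frame of $f$ has at most $25b^2U^2$ nonzero pixels, so $f$ has at most $s/200$. For large $U$, the sum $\sum_{x\in\mathbb Z^2}W_U(x+v)$ lies in $[\frac12,2]$ for every $v$. The same then holds for $\psi$, and Cauchy–Schwarz gives

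$$\|f\|_2\ge1/(10bU). \tag{16}$$

Define $\chi_0$ by $\hat\chi_0(\xi)=\hat\chi(2\xi)$. Then $1-\hat\chi=(1-\hat\chi)(1-\hat\chi_0)^b$. Since $\chi_0$ is even and has integral one, $\|W_U-\chi_0*W_U\|_{L^1}\le C/U^2$. Use one factor $W_U$ of $\psi$ to pass from sums to integrals, and this estimate on the other $b$ factors. We obtain

$$\|f-\tilde f\|_1\le C\|\varphi\|_1(C/U^2)^b\le U^{-1}(C/U)^b. \tag{17}$$

*Step 3: The disc is almost invisible.* Let $\mathcal R_\alpha$ rotate functions and measures by $\alpha$. The translations cancel in $\hat a_t\hat{\tilde f}_t$, so

$$\|\tilde f\|_a=\Big\|\Big[\sum_t\varphi_t\mathcal R_{\theta_t}(\psi*a)\Big]\Big\|_2 .$$

Let $g$ be the restriction of $\chi*W_U*a$ to $|x|\le n_1/2$. The discarded part has $L^2$ norm at most $Cn^{-12}\|a\|$. With $F=W_U^{*b}*g$, estimate (14) yields

$$\|\tilde f\|_a\le\Big\|\sum_t\varphi_t\mathcal R_{\theta_t}F\Big\|_{L^2}+C\sqrt b\,n^{-12}\|a\|. \tag{18}$$

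The generator $\Omega=x_2\partial_1-x_1\partial_2$ of rotations commutes with convolution by $W_U$. Thus $\Omega^bF$ results from applying $G\mapsto\Omega(W_U*G)$ to $g$ a total of $b$ times. All supports stay in $|x|\le n_1$, so each application multiplies the $L^2$ norm by at most $n_1\|\nabla W_U\|_{L^1}\le Cr/U$. Taylor's formula for the unitary group $\mathcal R_\alpha$, together with (15), gives

$$\Big\|\sum_t\varphi_t\mathcal R_{\theta_t}F\Big\|_{L^2}\le\|\varphi\|_1\frac{(2bV/r)^b}{b!}\Big(\frac{Cr}U\Big)^b\|g\|_{L^2}\le\Big(\frac{CV}U\Big)^b\|g\|_{L^2}. \tag{19}$$

To bound $g$, let $f^0$ be the video equal to $[W_U]$ in frame 1 and zero elsewhere. It has $\|f^0\|_1\le C$ and $\|f^0\|_\infty\le C/U^2$, hence $\|f^0\|_2\le C/U$. Rotation invariance of the $L^2$ norm, (14), (13) and $U\le\sqrt s$ give

$$\|g\|_{L^2}\le\|f^0\|_a+Cn^{-12}\|a\|\le C\sigma_s^+/U+Cn^{-12}\|a\|. \tag{20}$$

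*Step 4: Conclusion.* By Step 1, $\sigma_s^-\|f\|_2\le\|\tilde f\|_a+\sigma_s^+\|f-\tilde f\|_1$. Insert (16)–(20), and use $V\ge1$, $CV/U\le1$ and $b^{3/2}U\le\sqrt n$. This gives

$$\sigma_s^-\le(C_2b/K)^{3b/2}\sigma_s^++Cn^{-10}\|a\|,$$

where $C_2$ does not depend on $c_1$. Choose $c_1\le1/(eC_2)$. Then $b\ge c\min(K,B)$, and

$$\log\frac K{C_2b}\ge\max\Big\{1,\ \log\frac K{C_2B}\Big\}\ge c\log(e+K/B).$$

The theorem follows. ∎

**Remark 1.** Take $B=2$, $v_t=0$, and an integer $U\ge CV$ with $s=10^4U^2\le m$. The video $f$ above then has $f_2=-f_1$. Subtract its translate by $5U$ pixels along one axis. The result is $s$-sparse and exactly obeys a flow of speed $u=5U$ that swaps the two discs. By (16)–(20), one of its cyclic shifts is attenuated by $A$ to at most $C(V/u)\sigma_s^++Cn^{-10}\|a\|$ times its norm. So the ratio $V/u$ in Theorem 5 cannot tend to zero.

### D. Proof of the RIP for Two Plates

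*Proof of Theorem 4.* Condition on $\varepsilon'$. Column $(x,t)$ of $A$ is

$$M_{x,t}\varepsilon=m^{-1/2}\big(\varepsilon(p-x)\,\varepsilon'(p-x-v_t)\big)_p,$$

where $p$ runs over the detector pixels. Thus $\|M_{x,t}\|=m^{-1/2}$, and

$$\|M_f\|_F^2=\frac1m\sum_{p,x}\Big(\sum_tf_t(x)\,\varepsilon'(p-x-v_t)\Big)^2=\|M'_f\varepsilon'\|_2^2 .$$

Here $M'_{x,t}\varepsilon'=m^{-1/2}\big(\mathbf 1_{x'=x}\,\varepsilon'(p-x-v_t)\big)_{p,x'}$, so again $\|M'_{x,t}\|=m^{-1/2}$. The $v_t$ are distinct, so $\|M'_f\|_F=\|f\|_2$. Apply Lemma 1 once to $\varepsilon$ and once to $\varepsilon'$. With the stated probability, $|\|Af\|_2-1|\le C\sqrt{s\mathcal L/m}\le\delta/3$ for every $s$-sparse unit vector. ∎

### E. Recovery using Optical Flow

*Proof of Theorem 5.* Fix $\xi$ and put $L=\min(B,1/(V|\xi|))$, with $L=B$ at $\xi=0$. For $|l|<B\le T/2$ we have $0\le\Gamma_\xi(l)\le C(1+V|\xi||l|)^{-4}$. Also $\Gamma_\xi(l)\ge1/2$ when $V|\xi||l|\le c$. Consequently,

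$$\nu_t:=\sum_{t'=1}^B\Gamma_\xi(t-t')\ge\max(1,cL),\qquad\sum_{l=1}^{B-1}l^2\,\Gamma_\xi(l)\le CL^3.$$

Let $\nabla\varphi=(\varphi_{t+1}-\varphi_t)_{t<B}$. We have the identity

$$Q_\xi(\varphi)=\sum_t\nu_t|\varphi_t|^2-\frac12\sum_{t,t'}\Gamma_\xi(t-t')|\varphi_t-\varphi_{t'}|^2,$$

and $\sum_t|\varphi_{t+l}-\varphi_t|^2\le l^2\|\nabla\varphi\|_2^2$. It follows that

$$\|\varphi\|_2^2\le Q_\xi(\varphi)+CL^2\|\nabla\varphi\|_2^2. \tag{21}$$

Next let $P$ be one step of a flow. Regard its column $x$ as the law of a displacement $Y_x$ with $|Y_x|\le u$. For a multi-index $\alpha$, put $\mu_\alpha(x)=\mathbb EY_x^\alpha$, so that $|\mu_\alpha|\le u^{|\alpha|}$. Expanding the exponential gives, for any image $g$,

$$\widehat{(Pg-g)}(\xi)=\sum_{\alpha\ne0}\frac{(-i\xi)^\alpha}{\alpha!}\,\widehat{\mu_\alpha g}(\xi).$$

This vanishes at $\xi=0$. By the triangle inequality and Parseval's identity,

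$$\Big(\frac1n\sum_{0<|\xi|\le1/u}\frac{|\widehat{(Pg-g)}(\xi)|^2}{|\xi|^2}\Big)^{1/2}\le\sum_{\alpha\ne0}\frac{u^{1-|\alpha|}u^{|\alpha|}}{\alpha!}\|g\|_2\le e^2u\|g\|_2. \tag{22}$$

Average (21) over $\xi$, with $\varphi_t=\hat f_t(\xi)$. For $|\xi|>1/u$, use $L\le u/V$ and $\|\nabla\varphi\|_2\le2\|\varphi\|_2$. For $|\xi|\le1/u$, write $f_{t+1}-f_t=(P_tf_t-f_t)+(\mathcal Df)_t$. Apply (22) to the first term and $L\le B$ to the second. For every video and every flow of speed $u$, we obtain

$$\|f\|_2\le\sqrt{Q(f)}+C(u/V)\|f\|_2+CB\|\mathcal Df\|_2 .$$

Now use $V\ge Cu$ and Lemma 2 with $q=nB$. On an event that does not depend on the flow,

$$\|f\|_2\le2\|Af\|_2+CB\|\mathcal Df\|_2+C\log^2(nB)\|f\|_1/\sqrt m\qquad\text{for all }f. \tag{23}$$

Take $f=f^\sharp-f^\star$. Feasibility gives $\|Af\|_2\le2\eta_1$ and $\|\mathcal Df\|_2\le2\eta_2$. Minimality of $\|f^\sharp\|_1$ gives $\|f\|_1\le2\sqrt s\|f\|_2+2\|f^\star-f^\star_{(s)}\|_1$. Substitute these bounds into (23). The hypothesis on $m$ lets us absorb the multiple of $\|f\|_2$ on the right, which proves the theorem. ∎
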